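# Discriminative Feature Feedback with Exceptions: A Lower Bound without Secret Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar Oz, Lechner and Sabato (2026) showed that in Discriminative Feature Feedback (DFF), $k$ exceptions from the protocol can force $(k+1)d-k-2$ expected mistakes on a teacher class of dimension at most $d$. Their proof builds the class from secret-sharing schemes over finite fields. We give a short proof by counting, in which every feature is either a singleton or a whole label class. Under the same hypotheses it gives the stronger bound $(k+1)d-5/4$, which rules out no-regret learning already in dimension $2$. We also include a short proof of their characterization of the realizable mistake bound.

## 1 Introduction

This work concerns the cost of unreliable feedback in *Discriminative Feature Feedback* (Dasgupta et al., 2018). A DFF learner justifies each prediction by pointing to an earlier example. When it errs, the teacher names a feature that separates the two examples. For instance, a learner that calls a bat a bird, and points to a sparrow, may be told that the bat has fur.

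Bar Oz et al. (2026) developed a theory of DFF for arbitrary teacher classes. They introduced a dimension, DFFdim, that equals the optimal deterministic mistake bound in the realizable setting. For dimension $d$ and $k$ exception rounds, they showed that restarting an optimal learner gives at most $(k+1)d+k$ mistakes. Their most involved result is that this product of $k$ and $d$ is unavoidable, even for randomized learners. In Online Learning, by contrast, the optimal bound is $k+\Theta(\sqrt{kd}+d)$ (Filmus et al., 2023).

The lower bound needs teachers who disclose the labeling function only after one explanation has failed many times. Bar Oz et al. achieve this by handing out shares of a secret. We observe that it suffices to let a teacher either *withhold* the labeling function or *reveal* it, and to leave out of the class the teachers who withhold too often.

**Contributions.** We prove the non-realizable lower bound on the original domain, feature set, history and range of parameters, with the loss $k+2$ reduced to $5/4$ (Theorem 4). The proof uses no finite fields, interpolation, encoding of hypotheses or binomial tail bounds. The adversary keeps no version space and no running list of exceptions. It gives random labels and singleton features, and one count shows that some teacher explains the run. We also reprove the realizable characterization (Theorem 3), so neither proof relies on an outside result.

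## 2 Related work

DFF is due to Dasgupta et al. (2018). Exceptions were studied for their component model by Dasgupta and Sabato (2020) and Sabato (2023).

The closest work is Bar Oz et al. (2026). Their proof of the lower bound, based on the scheme of Shamir (1979), is the only one we know. We keep its central idea: an explanation that was used too often is declared mislabeled, at the cost of one exception. Both of our feature types also occur in their paper. Singletons appear in their mapping from Online Learning to DFF, and features that reveal the labeling appear in their separation of the two settings. What we add is the class that combines the two types under a budget, and the counting argument that it allows.

Random labels are a standard lower-bound device (see Ben-David et al., 2009). Our proof of Theorem 3 is a condensed form of the argument of Littlestone (1988), as adapted to DFF by Bar Oz et al.

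Among later works, Iverson et al. (2026) show that randomization can improve DFF mistake bounds by an unbounded factor. Lechner et al. (2026) prove an $\Omega(kd)$ lower bound for a different protocol, learning via debate. Their proof ends with the estimate $kd-1/4$ at $4kd$ rounds, and we claim no novelty for our closing estimate of the same form. We have not compared our class with the constructions in these two papers.

## 3 Preliminaries

We use the model of Bar Oz et al. (2026). There is a domain $\mathcal X$, a finite label set $\mathcal Y$, and a set $\Phi$ of Boolean features. We identify a feature with the set of examples that satisfy it.

The learner starts with a non-empty *history* $H\subseteq\mathcal X\times\mathcal Y$. In round $t$ it receives an example $x_t$ and gives a *response*
$$(\hat x_t,\hat y_t)\in H\cup\{(x_s,y_s): s<t\},$$
where $\hat y_t$ is its prediction and $\hat x_t$ is its explanation. It then learns the label $y_t$. If $y_t\ne\hat y_t$, the round is a *mistake*, and the learner also receives a feature $\phi_t$.

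**Definition 1 (Teacher).** A teacher is a pair of functions $f:\mathcal X\to\mathcal Y$ and $\psi:\mathcal X^2\to\Phi\cup\{\bot\}$ such that, whenever $f(x)\neq f(\hat x)$, the value $\psi(x,\hat x)$ is a feature that contains $x$ and not $\hat x$.

A *teacher class* $\mathcal T$ is any set of teachers, and $\mathcal T_H$ consists of its members whose labels agree with $H$. Round $t$ is *consistent* with $(f,\psi)$ if $f(x_t)=y_t$ and, in case of a mistake, $\psi(x_t,\hat x_t)=\phi_t$. A run is *$k$-consistent* with a teacher if all but at most $k$ of its rounds are consistent with that teacher. A run is *realizable* if it is $0$-consistent with a teacher in $\mathcal T_H$.

An *adaptive adversary* chooses $x_t$, $y_t$ and a function $\psi_t:\mathcal X^2\to\Phi$ at the start of round $t$. It knows the earlier rounds but not the coming response. A mistake is answered by $\phi_t=\psi_t(x_t,\hat x_t)$.

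For a possibly randomized algorithm $\mathcal A$, let $M_k^L(\mathcal A,\mathcal T,H)$ be the supremum of its expected number of mistakes in $L$ rounds. The supremum is over adaptive adversaries for which, with probability $1$, the run is $k$-consistent with some teacher in $\mathcal T$. As in Bar Oz et al., this teacher may depend on the run.

## 4 The mistake bound in the realizable setting

The dimension is defined by trees that describe how to force a mistake in every round.

**Definition 2 (DFFdim).** A rooted tree with all leaves at depth $h$ is a *shattered tree of height $h$* for $(\mathcal T,H)$ if the following hold.

1. Each internal node carries an example $x$ and has one outgoing edge for each available response $(\hat x,\hat y)$. The available responses are the pairs in $H$ and the labeled examples on the path to the node.
2. The child reached by this edge carries feedback $(y,\phi)\in\mathcal Y\times\Phi$ with $y\ne\hat y$. The pair $(x,y)$ is then a labeled example on the path to the child.
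3. Every path from the root to a leaf, read as a run, is realizable.

$\mathrm{DFFdim}(\mathcal T,H)$ is the supremum of the heights of shattered trees.

**Theorem 3 (Bar Oz et al., 2026).** *If $\mathcal T_H\neq\emptyset$, the optimal mistake bound of deterministic algorithms on realizable runs equals $\mathrm{DFFdim}(\mathcal T,H)$.*

The proof is in Appendix A. The next section needs only its immediate half, that a deterministic algorithm can be led down any shattered tree.

## 5 The lower bound in the non-realizable setting

**Theorem 4.** *Let $\mathcal X=\mathbb N$, $\mathcal Y=\{0,1\}$, $\Phi=\{0,1\}^{\mathcal X}$ and $H_\bullet=\{(2,0),(1,1)\}$. For every $d\ge2$ there is a teacher class $\mathcal T^d$ with $\mathrm{DFFdim}(\mathcal T^d,H_\bullet)\le d$ such that, for all $k\ge1$, all $L\ge4(k+1)d$ and every possibly randomized algorithm $\mathcal A$,*
$$M_k^L(\mathcal A,\mathcal T^d,H_\bullet)\ \ge\ (k+1)d-\tfrac54 .$$

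This implies the bound $(k+1)d-k-2$ of Bar Oz et al. Moreover, at $L=4(k+1)d$ the regret satisfies
$$M_k^L(\mathcal A,\mathcal T^d,H_\bullet)-k\ \ge\ (k+1)(d-1)-\tfrac14\ \ge\ \tfrac L8-\tfrac14 .$$
Their conclusion that no general no-regret algorithm exists therefore extends from $d\ge3$ to $d\geq 2$.

The idea of the proof is as follows. Consider a learner that predicts $0$ until it errs on some example $u$, and from then on predicts $1$ with explanation $u$. Our class excludes the teachers who label $u$ by $1$ and yet withhold on that first mistake and on $d-1$ further ones. This learner thus knows the labeling after at most $d$ mistakes.

The adversary withholds anyway. Whenever the forbidden pattern occurs, it is repaired by changing the true label of $u$ to $0$. A repair costs one exception, and each pattern takes $d$ mistakes of its own. Hence $k$ exceptions cover any $(k+1)d-1$ mistakes. Appendix B gives the full proof.

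## 6 Conclusion

The multiplicative cost of exceptions in DFF does not require features that hide information algebraically. It arises because a single false label can invalidate the teacher's obligations in every round that uses that example as an explanation. An additive gap of $k+5/4$ remains between Theorem 4 and the restart upper bound.

## Appendix A. Proof of Theorem 3: the realizable mistake bound

**Lemma 5.** *If $(\mathcal T,H)$ has a shattered tree of height $h$, then every deterministic algorithm makes $h$ mistakes on some realizable run.*

*Proof.* Start at the root. Present the example of the current node, follow the edge of the algorithm's response, and give the feedback of the child. On reaching a leaf we have a realizable run with $h$ mistakes. ∎

**Lemma 6.** *If $(\mathcal T,H)$ has no shattered tree of height $h$, then some deterministic algorithm makes fewer than $h$ mistakes on every realizable run.*

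*Proof.* We use induction on $h$. If $h=0$, then $\mathcal T_H$ is empty and no run is realizable.

Let $h\ge1$. For a mistake round $r=(x,\hat x,\hat y,y,\phi)$, let $\mathcal T^r$ be the set of teachers in $\mathcal T$ consistent with $r$, and let $H^r=H\cup\{(x,y)\}$. For every $x$ there is a response in $H$ such that, whichever mistake $r$ follows, $(\mathcal T^r,H^r)$ has no shattered tree of height $h-1$. Otherwise we could take one such mistake and tree for each response in $H$, and attach them below a root carrying $x$. This would be a shattered tree of height $h$ for $(\mathcal T,H)$.

The algorithm uses these responses until its first mistake $r$. The rest of the run is realizable for $(\mathcal T^r,H^r)$, and all pairs in $H^r$ are available as responses. By induction, the algorithm can continue with fewer than $h-1$ further mistakes. ∎

Theorem 3 follows from Lemma 5 and, when the dimension is finite, from Lemma 6 with $h=\mathrm{DFFdim}(\mathcal T,H)+1$.

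## Appendix B. Proof of Theorem 4: the non-realizable lower bound

### B.1 The teacher class

For $f:\mathbb N\to\{0,1\}$ and a set $D\subseteq\mathbb N^2$ of pairs on which the teacher withholds, define
$$
\psi_{f,D}(x,\hat x)=
\begin{cases}
\{x\} & \text{if }(x,\hat x)\in D,\\
\{z: f(z)=f(x)\} & \text{otherwise.}
\end{cases}
$$
If $f(x)\ne f(\hat x)$, both sets contain $x$ and not $\hat x$. So $(f,\psi_{f,D})$ is a teacher.

Call an example $u$ **$D$-heavy** if $(u,2)\in D$ and there are at least $d-1$ examples $x$ with $(x,u)\in D$. The class is
$$
\mathcal T^d=\bigl\{(f,\psi_{f,D})\ :\ f(1)=1,\ f(2)=0,\ \text{and } f(u)=0\text{ for every $D$-heavy }u\bigr\}.
$$
It is non-empty (take $D=\emptyset$), and all its members agree with $H_\bullet$.

### B.2 Upper bounding the dimension

**Lemma 7.** $\mathrm{DFFdim}(\mathcal T^d,H_\bullet)\le d$.

*Proof.* By Lemma 5, it suffices to give a deterministic algorithm that makes at most $d$ mistakes against every $(f,\psi_{f,D})\in\mathcal T^d$. A non-singleton feature $\phi_t$ equals $f^{-1}(y_t)$, so it determines $f$. The algorithm acts as follows.

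- If $x_t\in\{1,2\}$, or $x_t$ was seen before, or a non-singleton feature has been received, then $f(x_t)$ is known. Respond with the pair in $H_\bullet$ that has this label.
- Otherwise, respond $(2,0)$ if there has been no mistake yet, and respond $(u,1)$ if the first mistake was on the example $u$.

The first mistake is a wrong prediction of $0$, so $f(u)=1$ and the response $(u,1)$ is available. Mistakes occur on distinct examples outside $\{1,2\}$. The label class of such an example also contains $1$ or $2$, so it is not a singleton. Hence any mistake with $(x_t,\hat x_t)\notin D$ is the last mistake.

If there were $d+1$ mistakes, the pairs of the first $d$ would therefore lie in $D$. These are $(u,2)$ and $d-1$ distinct pairs $(x,u)$. Then $u$ would be $D$-heavy, contradicting $f(u)=1$. ∎

### B.3 Lower bounding the number of mistakes

Put $n=(k+1)d-1$.

**Lemma 8.** *Consider a run with examples $x_t=t+2$, arbitrary labels, and at most $n$ mistakes, each answered by $\phi_t=\{x_t\}$. This run is $k$-consistent with a teacher in $\mathcal T^d$.*

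*Proof.* Let $D=\{(x_t,\hat x_t): t\text{ is a mistake}\}$, and let $U$ be the set of $D$-heavy examples. Each member of $U$ is some $x_t$, so $1,2\notin U$.

Charge each pair $(x,\hat x)\in D$ to $x$ if $\hat x=2$, and to $\hat x$ otherwise. Every $u\in U$ is charged at least $d$ times. Thus $d|U|\le|D|\le n<(k+1)d$, and so $|U|\le k$.

Set $f(1)=1$, set $f(x_t)=y_t$ for each example $x_t\notin U$ of the run, and set $f=0$ elsewhere. Then $(f,\psi_{f,D})\in\mathcal T^d$. By the choice of $D$, this teacher agrees with every feature in the run. It also agrees with every label, except in the at most $k$ rounds with $x_t\in U$. ∎

*Proof of Theorem 4.* Lemma 7 bounds the dimension. For $b\in\{0,1\}^L$, define an adversary $V_b$ that presents $x_t=t+2$ and gives feedback as follows.

- While fewer than $n$ mistakes have occurred, it sets $y_t=b_t$ and $\psi_t(x,\hat x)=\{x\}$.
- After the $n$-th mistake, it takes the teacher that Lemma 8 constructs from the run so far, and follows that teacher in all remaining rounds.

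Each $V_b$ makes its choices before seeing the current response. By Lemma 8, each of its runs is $k$-consistent with a teacher in $\mathcal T^d$, whether or not the $n$-th mistake occurs.

Draw $b$ uniformly at random, independently of the randomness of $\mathcal A$. Let $M$ be the number of mistakes of $\mathcal A$ against $V_b$, and let $B=|\{t\le L:\hat y_t\ne b_t\}|$. The prediction $\hat y_t$ depends only on $b_1,\dots,b_{t-1}$ and the randomness of $\mathcal A$. Hence $B\sim\mathrm{Binomial}(L,1/2)$.

If $M<n$, then $y_t=b_t$ in every round, so $M=B$. Since $n\le L/4$, in this case
$$
n-M\ \le\ \frac L4-B\ \le\ \frac L4-B+\frac{B^2}{L}\ =\ \frac{(B-L/2)^2}{L}.
$$
The inequality $n-M\le (B-L/2)^2/L$ also holds when $M\ge n$. Taking expectations gives
$$
\mathbb E[M]\ \ge\ n-\frac{\operatorname{Var}(B)}{L}\ =\ n-\frac14 .
$$
Therefore some fixed $V_b$ forces at least $n-\tfrac14=(k+1)d-\tfrac54$ expected mistakes. ∎
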